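# Sharp limits on the electromagnetic chirality of thin metallic nanowires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to maximal electromagnetic chirality a thin nanowire of a given metal can come when its spine curve, twist and cross-section are arbitrary. In the thin-wire model, the supremum of the normalized chirality equals one exactly when the polarization tensor of the cross-section is trace free. Absorption prevents this. For permittivities with $\operatorname{Re}\varepsilon\le-5$, the smallest possible deficit is comparable to $\ell=\operatorname{Im}\varepsilon/|\varepsilon-1|$, with absolute constants. For wires confined to a fixed ball it is much larger, of exact order $(\log\log(1/\ell)/\log(1/\ell))^4$. Both orders are attained with an elliptical cross-section whose aspect ratio is given by an explicit formula. This formula reproduces, within five percent, the aspect ratios found empirically for the best known silver nanowires.

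Mathematics subject classifications: 78M50 (78A45, 49Q10, 42B10)

## 1. Introduction

Electromagnetic chirality (em-chirality) measures how differently a scatterer treats the two helicities of light [3, 8]. After normalization it takes values in $[0,1]$. Numerical shape optimization has been used to increase it for silver helices [10], thin dielectric tubes [1], thin metallic nanowires [9], and perfectly conducting tubes [2]. The last of these works also proves that no perfect conductor attains the value one. Recent bounds on magnetoelectric response [12, 13] concern individual polarizabilities or multipole coefficients. We know of no published estimate for the distance from one of the optimal value in these design problems.

Our starting point is an observation of Fernandez-Corbaton, Griesmaier, Knöller and Rockstuhl [9]. They study the original measure $J_2$ and a smooth relaxation $J_{\rm HS}$, evaluated on the leading term of the far field operator of a thin wire. Their best silver wires exceed the value $0.9$. The elliptical cross-sections of these wires were selected empirically, so that the working frequency lies 100 to 150 THz below the plasmonic resonance. We ask what distinguishes these cross-sections, and what the best possible result is for a given metal.

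The distinguishing property is that the polarization tensor is almost trace free. The trace does not change when the wire is bent or twisted, and it produces scattering near the forward direction that no design can remove. Absorption keeps the trace away from zero. We determine the exact order of the resulting deficit for $J_2$ among wires of any size, and for both measures among wires in a fixed ball. For $J_{\rm HS}$ and unrestricted size we confine the exponent to $[8/9,12/13]$. We do not determine it, but this suffices to show that the two measures obey different laws.

Several ingredients are classical. The splitting of the Fourier transform of a tensor field into helical modes, and the selective reflection by one of these modes, come from the optics of cholesteric liquid crystals (see [4]). One of our designs is a tensor version of the Knapp example from Fourier restriction theory. The other resembles a superdirective antenna. The lower bound for the deficit of $J_{\rm HS}$ uses a theorem of Du, Guth, Ou, Wang, Wilson and Zhang [7].

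Section 2 contains the model and the main theorems. In Section 3 we express the chirality measures in Fourier space. Section 4 proves the obstructions, and Section 5 constructs the matching designs. Section 6 compares the results with the computations in [9]. Two auxiliary estimates are proved in the appendices.

## 2. Thin nanowires and their chirality

We choose the unit of length so that the wave number is $k=1/2$. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $\sigma_0\ge\sigma_1\ge\dots$ for singular values. Standard inequalities for singular values can be found in [11]. Constants in $\lesssim$ and $\asymp$ are absolute unless a subscript shows a dependence.

A *wire* consists of a simple regular $C^3$ curve $\Gamma\subset\mathbb R^3$ of finite length and a $C^2$ frame $V:\Gamma\to SO(3)$ such that $V\mathbf e_1$ is the unit tangent. Its cross-section is $\rho B'$, where $B'\subset\mathbb R^2$ is a bounded Lipschitz domain. Its relative permittivity is $\varepsilon$.

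For $\xi\in\mathbb R^2$ let $u_\xi=\xi\cdot x+w_\xi$ solve
$$\operatorname{div}\big((1+(\varepsilon-1)\chi_{B'})\nabla u_\xi\big)=0\ \text{ in }\mathbb R^2,\qquad w_\xi\to0\ \text{ at infinity},$$
and let $\mathsf m\xi$ be the mean of $\nabla u_\xi$ over $B'$. The *polarization tensor* is the complex symmetric matrix $M=\operatorname{diag}(1,\mathsf m)$. For an ellipse of aspect ratio $r\ge1$,
$$M=\operatorname{diag}\Big(1,\ \frac{1+r}{1+\varepsilon r},\ \frac{1+r}{r+\varepsilon}\Big).\tag{2.1}$$

For a finite measure $F$ with values in the complex symmetric $3\times3$ matrices, let $\widehat F(q)=\int e^{-iq\cdot y}dF(y)$. We define an operator on the space $L^2_t(S^2)$ of tangential fields by
$$(T_FA)(\hat x)=(I-\hat x\hat x^\top)\int_{S^2}\widehat F\Big(\frac{\hat x-\theta}2\Big)A(\theta)\,ds(\theta).$$
The operator of a wire is $T=T_F$ with $F=VMV^\top ds|_\Gamma$. By [5, 9], its far field operator equals $|B'|(k\rho)^2(\varepsilon-1)T+o(\rho^2)$ as $\rho\to0$.

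Let $\mathcal V^\pm$ be the eigenspaces of $A\mapsto i\theta\times A$ for the eigenvalues $\pm1$, and let $T^{cd}:\mathcal V^d\to\mathcal V^c$ be the blocks of $T$. The objective functionals of [9] are given by
$$J_2^2\,\|T\|^2=\sum_j\big(\sigma_j(T^{++})-\sigma_j(T^{--})\big)^2+\sum_j\big(\sigma_j(T^{+-})-\sigma_j(T^{-+})\big)^2,$$
$$J_{\rm HS}^2\,\|T\|^2=\big(\|T^{++}\|-\|T^{--}\|\big)^2+\big(\|T^{+-}\|-\|T^{-+}\|\big)^2 .$$
They satisfy $0\le J_{\rm HS}\le J_2\le1$, are continuous in $T\neq0$, and are unchanged when $T$ is multiplied by a nonzero scalar.

We put
$$\tau=\frac{|\operatorname{tr}M|}{|M|},\qquad \ell=\frac{\operatorname{Im}\varepsilon}{|\varepsilon-1|},\qquad N(x)=\frac{\log(16+1/x)}{\log\log(16+1/x)},\qquad N(0)=\infty .$$
The function $N$ is decreasing, and $N(Cx)\asymp_C N(x)$.

**Theorem 2.1 (Fixed cross-section).** *Let $M\ne0$ be complex symmetric, and let $J\in\{J_2,J_{\rm HS}\}$.*

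*(a) Every wire satisfies $J<1$ and $1-J\gtrsim\tau^2$.*

*(b) For wires contained in the ball $B_R$ of any radius $R>0$,*
$$\inf_{\Gamma\subset B_R}(1-J)\asymp_R N(\tau)^{-4}.$$

*In particular, the supremum of $J$ over all wires equals one if and only if $\operatorname{tr}M=0$.*

**Theorem 2.2 (Fixed metal).** *Let $\operatorname{Re}\varepsilon\le-5$ and $\operatorname{Im}\varepsilon>0$. With infima taken over all cross-sections and all wires, the following hold.*

*(a) $\inf(1-J_2)\asymp\ell$.*

*(b) $\inf_{\Gamma\subset B_R}(1-J)\asymp_R N(\ell)^{-4}$ for every $R>0$ and $J\in\{J_2,J_{\rm HS}\}$.*

*(c) $\ell^{\,p}\lesssim_p\inf(1-J_{\rm HS})\lesssim\ell^{\,8/9}$ for every $p>12/13$.*

*The lower bounds require only $\operatorname{Im}\varepsilon>0$. The upper bounds already hold for the ellipse whose aspect ratio solves*
$$r+\frac1r=-\frac{(\operatorname{Re}\varepsilon)^2+2\operatorname{Re}\varepsilon+3}{2\operatorname{Re}\varepsilon+1}.\tag{2.2}$$

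**Remark 2.3.** As in [9], the limit $\rho\to0$ is taken for each fixed wire. The lower bounds therefore hold for every prescribed length in the optimization problem of [9], and the designs carry over to Maxwell's equations for sufficiently small $\rho$. We claim no lower bound for wires whose length grows as their thickness shrinks. ◊

## 3. Electromagnetic chirality in Fourier space

The antiunitary map $A(\theta)\mapsto\overline{A(-\theta)}$ preserves $\mathcal V^\pm$ and conjugates $T_F$ to $T_F^*$. Hence $T^{+-}$ and $T^{-+}$ have the same singular values, which is the usual reciprocity. It follows that
$$1-J_2^2=\frac{2D}{\|T\|^2},\qquad D:=\sum_j\sigma_j(T^{++})\sigma_j(T^{--})+\|T^{+-}\|^2,\tag{3.1}$$
$$1-J_{\rm HS}^2=2\,\frac{\|T^{++}\|\,\|T^{--}\|+\|T^{+-}\|^2}{\|T\|^2}.\tag{3.2}$$

For $0<|q|<1$ let
$$s=|q|,\qquad h=\sqrt{1-s^2},\qquad \mathbf n=q/s,\qquad d\lambda=2\pi|q|^{-1}dq .$$
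Complete $\mathbf n$ to a right-handed orthonormal basis $(\mathbf u,\mathbf v,\mathbf n)$, and put $\mathbf w_\pm=(\mathbf u\pm i\mathbf v)/\sqrt2$. For a complex symmetric matrix $Z$ we define
$$a=\tfrac12(Z_{\mathbf{uu}}+Z_{\mathbf{vv}}),\quad b=Z_{\mathbf{nn}},\quad z_\pm=\mathbf w_\mp^\top Z\mathbf w_\mp,\quad g^2=|Z_{\mathbf{un}}|^2+|Z_{\mathbf{vn}}|^2 .$$
The numbers $a,b,|z_\pm|,g$ do not depend on $\mathbf u$. With $\Pi=I-qq^\top$ we use the norm given by
$$|Z|_q^2=\operatorname{tr}(\Pi Z\Pi\overline Z)=2|a|^2+h^4|b|^2+|z_+|^2+|z_-|^2+2h^2g^2 .$$
It satisfies $h^2|Z|\le|Z|_q\le|Z|$.

Finally, let $\iota_{c,i}:L^2(S^2)\to\mathcal V^c$ be the adjoint of the contraction $A\mapsto A_i$. Since the pointwise projection onto helicity $c$ has trace one,
$$\sum_{i=1}^3\iota_{c,i}^*\iota_{c,i}=I.\tag{3.3}$$

**Lemma 3.1.** *Let $T=T_F$ and $Z=\widehat F(q)$. With integrals over the unit ball,*
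$$\|T^{\pm\pm}\|^2=\int\Big(h^4|a+b|^2+\tfrac14(1\pm s)^4|z_+|^2+\tfrac14(1\mp s)^4|z_-|^2\Big)d\lambda,\tag{3.4}$$
$$\|T^{\pm\mp}\|^2=\int\Big(|h^2(a+b)-2a|^2+\tfrac14h^4\big(|z_+|^2+|z_-|^2\big)+2h^2g^2\Big)d\lambda.\tag{3.5}$$
*Moreover,*
$$\|T\|^2\asymp\int|\widehat F|_q^2\,d\lambda,\qquad D\gtrsim\int h^4|\widehat F|_q^2\,d\lambda.\tag{3.6}$$

*Proof.* Write $\hat x=h\mathbf u+s\mathbf n$ and $\theta=h\mathbf u-s\mathbf n$. Then $ds(\hat x)\,ds(\theta)=4\,d\lambda(q)\,d\mathbf u$, where $d\mathbf u$ is the uniform probability measure on the circle orthogonal to $q$. Unit polarization vectors of helicities $c,d\in\{\pm1\}$ are
$$\mathbf p_c(\hat x)=\frac{s\mathbf u-h\mathbf n+ic\mathbf v}{\sqrt2},\qquad \mathbf p_d(\theta)=\frac{-s\mathbf u-h\mathbf n+id\mathbf v}{\sqrt2}.$$
Expanding the scalar kernels $K^{cd}=\mathbf p_c(\hat x)^*Z\mathbf p_d(\theta)$ gives
$$2K^{\pm\pm}=h^2(a+b)-\tfrac12(1\pm s)^2z_+-\tfrac12(1\mp s)^2z_-,$$
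$$2K^{\pm\mp}=h^2(a+b)-2a+\tfrac12h^2(z_++z_-)\pm2ihZ_{\mathbf{vn}}.$$
When $\mathbf u$ rotates, $z_\pm$ have angular frequencies $\pm2$. The term $Z_{\mathbf{vn}}$ has frequencies $\pm1$ and mean square $g^2/2$. Averaging over $\mathbf u$ proves (3.4) and (3.5).

The linear map $(a,h^2b)\mapsto(h^2(a+b),\,h^2(a+b)-2a)$ has bounded entries and determinant $2$. Thus
$$|Z|_q^2\asymp h^4|a+b|^2+|h^2(a+b)-2a|^2+|z_+|^2+|z_-|^2+h^2g^2,\tag{3.7}$$
which proves the first part of (3.6).

Since $\mathbf p_c(\theta)^*\mathbf p_c(\hat x)=h^2$, the scalar operator $S^c=\sum_i\iota_{c,i}^*T^{cc}\iota_{c,i}$ has kernel $h^2K^{cc}$. Von Neumann's trace inequality and the same averaging give
$$9\sum_j\sigma_j(T^{++})\sigma_j(T^{--})\ge|\langle S^+,S^-\rangle|=\int h^8\Big(|a+b|^2+\tfrac14|z_+|^2+\tfrac14|z_-|^2\Big)d\lambda .$$
Adding (3.5) and using (3.7) proves the second part. ∎

High chirality therefore forces the scattering to concentrate near $|q|=1$, that is, near the backward direction. To control the forward direction we use, for a finite positive measure $\mu$, the energy
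$$E(\mu)=\iint\frac{d\mu(x)\,d\mu(y)}{(1+|x-y|)^2}.$$

**Lemma 3.2.** *If $|F|\le\mu$, then*
$$\int_{B_1}|\widehat F|^2d\lambda\lesssim E(\mu)\lesssim\int_{B_{1/2}}|\widehat\mu|^2d\lambda .$$

*Proof.* Choose an even $\chi\in C_c^\infty(B_{1/2})$ with $\chi\ge0$, $\widehat\chi\ge0$ and $\chi(0)>0$. For fixed $r>0$, the Fourier transform of $\chi(rq)/|q|$ is the convolution of $|x|^{-2}$ with a nonzero nonnegative Schwartz function. It is thus comparable to $(1+|x|)^{-2}$. Integrating $|\widehat F|^2$ against this weight for a small fixed $r$ gives the first inequality. Integrating $|\widehat\mu|^2$ with $r=1$ gives the second. ∎

## 4. Obstructions to maximal chirality

In this section $\mu$ is arc length on $\Gamma$.

### 4.1. Trace and size

**Proposition 4.1.** *Every wire satisfies $J_2<1$ and $1-J_2\gtrsim\tau^2$. If $\Gamma\subset B_R$, then the relative scattering strength $\kappa=\|T\|/(|M|\,|\Gamma|)$ satisfies*
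$$\kappa\gtrsim_R\tau,\qquad 1-J_2\gtrsim_R N(\kappa)^{-4}.$$

*Proof.* Normalize $|M|=1$. The function $\widehat F$ is entire and not identically zero, so $D>0$ by (3.6). Since $\operatorname{tr}\widehat F=(\operatorname{tr}M)\widehat\mu$, Lemmas 3.1 and 3.2 give
$$D\gtrsim\int_{B_{1/2}}|\widehat F|^2d\lambda\gtrsim\tau^2E(\mu)\gtrsim\tau^2\|T\|^2 .$$
This proves the first assertion. If $\Gamma\subset B_R$, then $E(\mu)\ge|\Gamma|^2/(1+2R)^2$, and $\|T\|^2\ge2D$ yields $\kappa\gtrsim_R\tau$.

Let $Z=\widehat F/|\Gamma|$, and let $Z_n$ be its Taylor polynomial of degree $n-1$. Then $|Z-Z_n|\le R^n/n!$ on $B_1$. The mean of $|Z_n(q)|_q^2$ over $|q|=s$ is $P(s^2)$, where $P$ is a polynomial of degree at most $n+1$ that is nonnegative on $[0,1]$.

Markov's inequality $\max|P'|\le2(n+1)^2\max P$ on $[0,1]$ implies $\max P\lesssim n^2\int_0^1P$. Hence at least half of $\int_0^1P$ comes from a set on which $1-x\gtrsim n^{-2}$. The substitution $x=s^2$ turns $\lambda$ into a multiple of $dx$, so
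$$\int h^4|Z_n|_q^2\,d\lambda\gtrsim n^{-4}\int|Z_n|_q^2\,d\lambda .$$
By the triangle inequality and (3.6),
$$\sqrt D/|\Gamma|\ge c\,n^{-2}\kappa-CR^n/n!$$
with absolute constants $c,C>0$. Since $\kappa\lesssim1$, Stirling's formula provides an integer $n\lesssim_R N(\kappa)$ for which the second term is at most half the first. Now apply (3.1). ∎

### 4.2. Absorption

Lemma A.1 shows that $\tau\ge\ell$, so Proposition 4.1 gives a deficit of order at least $\ell^2$. The sharp bound requires a comparison of individual singular values.

**Proposition 4.2.** *Let $\operatorname{Im}\varepsilon>0$. For every cross-section and every wire,*
$$1-J_2\gtrsim\ell,\qquad 1-J_{\rm HS}\gtrsim_p\ell^{\,p}\quad(p>12/13).$$

*Proof.* Since $\ell\le1$, Proposition 4.1 settles the case $\tau\ge1/2$. Otherwise we replace $M$ by its multiple $\alpha=(\varepsilon-1)M/|(\varepsilon-1)M|$. By Lemma A.1(b), there is a real unit vector $\xi$ with $\operatorname{Im}\alpha\gtrsim\ell(I-\xi\xi^\top)$.

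Let $H:L^2(S^2)\to L^2(\Gamma)$ be the Herglotz operator
$$Hf(y)=\int_{S^2} f(\theta)e^{i\theta\cdot y/2}ds(\theta),$$
and let $H_c$ be its componentwise action on $\mathcal V^c$. Put $\zeta=V\xi$ and $G_c=(I-\zeta\zeta^\top)H_c$. We have $T^{cc}=H_c^*V\alpha V^\top H_c$, and hence
$$\operatorname{Im}\langle T^{cc}A,A\rangle\gtrsim\ell\,\|G_cA\|_{L^2}^2 .$$
The max–min principle and Ky Fan's inequality for products give
$$\sigma_j(T^{cc})\gtrsim\ell\,\sigma_j(G_c)^2,\qquad \sigma_{2j}(T^{cc})\le\sigma_j(H_c)^2.\tag{4.1}$$

To compare these operators we use the identities
$$H_c=\sum_{m=1}^3\mathbf e_mH\iota_{c,m}^*,\qquad H=\sum_{m=1}^3\mathbf e_m^\top H_c\iota_{c,m},$$
$$H_cA=G_cA+ic\,\zeta\sum_{m=1}^3(\zeta\times\mathbf e_m)\cdot G_c(\theta_mA).$$
The first is the definition of $H_c$, and the second follows from (3.3). The third follows from $\zeta\cdot A=ic(\zeta\times\theta)\cdot A$ for $A\in\mathcal V^c$, together with $\zeta\times\mathbf e_m\perp\zeta$.

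All auxiliary factors in these sums are contractions. Ky Fan's inequality for sums therefore yields, for any helicities $c,d$,
$$\sigma_{36j}(H_d)\le3\sigma_{12j}(H)\le9\sigma_{4j}(H_c)\le36\sigma_j(G_c).$$
Together with (4.1), this gives
$$\sigma_j(T^{cc})\gtrsim\ell\,\sigma_{12j}(H)^2\gtrsim\ell\,\sigma_{72j}(T^{dd}).\tag{4.2}$$
Taking $c=-d$ and using monotonicity of the singular values, we obtain
$$\sum_j\sigma_j(T^{++})\sigma_j(T^{--})\gtrsim\ell\sum_j\sigma_{72j}(T^{dd})^2\ge\frac{\ell}{72}\|T^{dd}\|^2$$
for both signs $d$. Thus $D\gtrsim\ell\|T\|^2$, which is the first claim.

For the second claim, (4.2) and Lemma 3.2 give
$$\|T^{cc}\|^2\gtrsim\ell^2\|H^*H\|^2=4\ell^2\int|\widehat\mu|^2d\lambda\gtrsim\ell^2E(\mu).$$
Put $\eta=1-J_{\rm HS}^2$, which we may assume to be small. By (3.2), the larger diagonal block has norm at least $\|T\|/2$, and the smaller has norm at most $\eta\|T\|$. Hence
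$$\ell^2E(\mu)\lesssim\eta^2\|T\|^2.\tag{4.3}$$

Also $2D\le\eta\|T\|^2$. By (3.6) and Chebyshev's inequality, at least half of $\int|\widehat F|_q^2d\lambda$ comes from the shell $1-C\sqrt\eta\le|q|\le1$. Lemma B.1 then shows that $\|T\|^2\lesssim_\gamma\eta^{\gamma/2}E(\mu)$ for $0<\gamma<1/3$. Inserting this in (4.3) gives $\eta\gtrsim_\gamma\ell^{4/(4+\gamma)}$. The exponent tends to $12/13$ as $\gamma\to1/3$. ∎

## 5. Nearly optimal shape design

### 5.1. From tensor fields to wires

We first show that a single wire can imitate any real trace-free tensor field, up to an isotropic error proportional to $\tau$. The use of many small loops is in the spirit of L. C. Young's generalized curves.

**Lemma 5.1.** *Let $\tau\le1$. There is $t\in\mathbb C$ with $|t|=\tau/3$ and the following property. Let $U$ be an open ball or $\mathbb R^3$. Let $Q$ be an integrable field of real symmetric trace-free matrices on $U$, and let $\varrho\in L^1(U)$ satisfy $\varrho\ge9|Q|$. Then $T_{Q+t\varrho I}$ is a Hilbert–Schmidt limit of scalar multiples of operators of wires in $U$.*

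*Proof.* Multiply $M$ by a scalar so that $|M|=1$ and its trace-free part $X+iY$, with $X,Y$ real, satisfies $\operatorname{tr}\big((X+iY)^2\big)\ge0$. Then $\langle X,Y\rangle=0$ and $|X|\ge|Y|$. Since $|X|^2+|Y|^2=1-\tau^2/3$, we have $|X|^2\ge1/3$. Put $t=\operatorname{tr}M/3$.

It suffices to approximate Fourier transforms uniformly on $B_1$. By integrating over small cells, we reduce to a finite sum $\sum_j(Q_j+t\varrho_jI)\delta_{x_j}$ with $x_j\in U$ and $\varrho_j\ge9|Q_j|$. The function
$$\varphi_j(V)=\varrho_j+5|X|^{-2}\langle Q_j,VXV^\top\rangle$$
is nonnegative on $SO(3)$, because $5\sqrt3<9$. Schur orthogonality for the irreducible representations of dimensions $1$, $3$ and $5$ gives, with normalized Haar measure,
$$\int\varphi_j(V)\,VMV^\top dV=Q_j+t\varrho_jI,\qquad\int\varphi_j(V)\,V\mathbf e_1\,dV=0 .$$
By Carathéodory's theorem there are finitely many lengths $l_{jm}\ge0$ and rotations $V_{jm}$ such that
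$$\sum_ml_{jm}V_{jm}MV_{jm}^\top=Q_j+t\varrho_jI,\qquad\sum_ml_{jm}V_{jm}\mathbf e_1=0 .$$
The edges $l_{jm}V_{jm}\mathbf e_1$, with frames $V_{jm}$, therefore form a closed framed polygon $P_j$ starting at the origin.

For large $n$, consider the path in $U$ that runs $n^2$ times around $x_j+P_j/n$ and then goes straight to $x_{j+1}$, for each $j$ in turn. The connecting segments have bounded total length. Hence the measure $VMV^\top ds$ of this path, divided by $n$, converges to the required sum.

A small generic displacement of the vertices, treating each visit separately, makes the path simple. We rotate the frames slightly to follow the edges. We then round the corners and interpolate the frames on arcs of arbitrarily small total length. This produces a wire and changes the Fourier transform on $B_1$ by as little as we wish. ∎

### 5.2. Two families of designs

Define the polynomials
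$$\mathbf y(q)=|q|^2\mathbf e_1-q_1q+iq\times\mathbf e_1,\qquad \Sigma(q)=|q|^2\mathbf y\mathbf y^\top-\tfrac12(\mathbf y^\top\mathbf y)(|q|^2I-qq^\top).$$
The matrix $\Sigma$ has degree six and satisfies $\Sigma(-q)=\overline{\Sigma(q)}$. If $\mathbf u$ points along the projection of $\mathbf e_1$ onto $q^\perp$, then $\mathbf y=s(1-\mathbf n_1^2)^{1/2}(s\mathbf u+i\mathbf v)$. Consequently,
$$\Sigma=\tfrac12s^4(1-\mathbf n_1^2)\big((1+s)^2\mathbf w_+\mathbf w_+^\top+(1-s)^2\mathbf w_-\mathbf w_-^\top\big).$$

For a real Schwartz function $f$, the formula $\widehat Q=\widehat f\,\Sigma$ thus defines a real symmetric trace-free field, supported in $\operatorname{supp}f$, with $a=b=g=0$. Put
$$d\varpi=|\widehat f|^2s^8(1-\mathbf n_1^2)^2\,d\lambda .$$
By (3.4) and (3.5),
$$\|T_Q\|^2\asymp\int d\varpi,\qquad\|T_Q^{+-}\|^2\lesssim\int h^4d\varpi,\qquad\|T_Q^{--}\|^2\lesssim\int h^8d\varpi .$$
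If $\int h^8d\varpi\lesssim\delta^4\int d\varpi$, then the Cauchy–Schwarz inequality gives
$$\|T_Q^{+-}\|\lesssim\delta\|T_Q\|,\qquad\|T_Q^{--}\|\lesssim\delta^2\|T_Q\|.\tag{5.1}$$
Let $W=T_{t\varrho I}$. If also $\|W\|\le\|T_Q\|/2$, then by (3.2) the operator $T=T_Q+W$ satisfies
$$1-J_{\rm HS}\lesssim\delta^2+\|W\|/\|T_Q\|.\tag{5.2}$$
By Lemma 5.1, the chirality measures of $T$ are limits of those of wires.

**Proposition 5.2.** *For every $M\neq0$ and $R>0$,*
$$\inf_{\Gamma\subset B_R}(1-J_{\rm HS})\lesssim_RN(\tau)^{-4}.$$

*Proof.* We may assume that $\tau$ is small in terms of $R$. For $n\ge2$, define the Jackson-type polynomial $p_n$ of degree $3n-3$ by
$$p_n(\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^6 .$$
On $[0,1]$ we have $0\le p_n(x)\le\min\{1,(n^2x)^{-3}\}$, and $p_n(x)\gtrsim1$ for $x\le n^{-2}$.

Fix a smooth even probability density $\phi$ supported in the ball of radius $\min\{R,1\}/2$, and let
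$$\widehat f(q)=p_n(1-|q|^2)\,\widehat\phi\big(q/(6n)\big)^{6n}.$$
The second factor is the transform of an even probability density supported in the same ball. It therefore lies in $[\cos\frac12,1]$ on $B_1$, and $Q$ is supported in $B_R$. Substituting $x=h^2$, we find
$$\int d\varpi\gtrsim n^{-2},\qquad\int h^8d\varpi\lesssim\int_0^1x^4p_n(x)^2dx\lesssim n^{-10}.$$
Thus (5.1) holds with $\delta=n^{-2}$.

The polynomial $p_n(1-|q|^2)\Sigma(q)$ has degree $6n$, and the sum of the norms of its coefficients is at most $C^n$. We place at most one derivative on each of the $6n$ convolution factors and obtain $\|Q\|_{L^1}\le(C_Rn)^{6n}$. With $\varrho=9|Q|$ it follows that
$$\|W\|/\|T_Q\|\lesssim\tau n(C_Rn)^{6n}.$$
For $\tau>0$ take $n=\lfloor N(\tau)/12\rfloor$. The last expression is then at most $\tau^{1/3}\lesssim n^{-4}$ for small $\tau$, and (5.2) proves the claim. For $\tau=0$ we have $W=0$ and let $n\to\infty$. ∎

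Without a size constraint we use a cholesteric needle of length $\delta^{-1}$ and width $\delta^{-1/2}$.

**Proposition 5.3.** *For every $M\neq0$, with infima over all wires,*
$$\inf(1-J_2)\lesssim\tau,\qquad\inf(1-J_{\rm HS})\lesssim\tau^{8/9}.$$

*Proof.* The case $\tau=0$ is covered by Proposition 5.2, so we may assume that $\tau>0$ is small. Fix a real even $\psi\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$. For small $\delta$ put
$$S=\operatorname{diag}(\delta^{1/2},\delta^{1/2},\delta),\qquad\widehat f(q)=\psi\big(S^{-1}(q-\mathbf e_3)\big)+\psi\big(S^{-1}(q+\mathbf e_3)\big).$$
On the support of $\widehat f$ we have $|q_3|\ge1-\delta$, so $h^2\le2\delta$ and (5.1) holds. The support has volume $O(\delta^2)$, and $\widehat f=1$ on a part of $B_1$ of comparable volume. Thus $\|T_Q\|\asymp\delta$.

After translation and rescaling by $S$, the two pieces of $\widehat Q$ have uniformly bounded derivatives. We may therefore take
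$$\varrho(x)=C\delta^2(1+|Sx|^2)^{-2}\ge9|Q(x)|,\qquad\widehat\varrho(q)=C\pi^2e^{-|S^{-1}q|}.$$
Using $|q|\ge|(q_1,q_2)|$ in (3.6), and Schur's test for the operator norm, we get
$$\|W\|^2\lesssim\tau^2\delta^{3/2},\qquad\sigma_0(W)\lesssim\tau\sup_\theta\int_{S^2}e^{-|\hat x-\theta|/(2\sqrt\delta)}ds(\hat x)\lesssim\tau\delta .$$
For $\delta=\tau^{4/9}$, (5.2) gives
$$1-J_{\rm HS}\lesssim\delta^2+\tau\delta^{-1/4}\lesssim\tau^{8/9}.$$

For $J_2$ we also need the trace norm of $T_Q$. Its kernel vanishes unless $|\hat x_3|,|\theta_3|\ge1-2\delta$, and these polar caps have area $O(\delta)$. Restricted to the caps, $T_Q$ is an integral over $y$ of operators of rank at most three and trace norm $O(\delta|Q(y)|)$. Hence
$$\sum_j\sigma_j(T_Q)\lesssim\delta\|Q\|_{L^1}\lesssim\delta .$$

The expression $\sum_j\sigma_j(A)\sigma_j(B)$ is subadditive in each argument, being a positive combination of Ky Fan norms. For $T=T_Q+W$ it follows that
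$$D\le\|T\|\,\|T_Q^{--}\|+\sigma_0(W)\sum_j\sigma_j(T_Q)+\|W\|^2+\big(\|T_Q^{+-}\|+\|W\|\big)^2 .$$
Choose $\delta=\tau$. Then $\|T\|\asymp\delta$ and
$$D\lesssim\delta^4+\tau\delta^2+\tau^2\delta^{3/2}\lesssim\tau\delta^2 .$$
The claim follows from (3.1). ∎

*Proof of Theorems 2.1 and 2.2.* Since $J_{\rm HS}\le J_2$, Theorem 2.1 follows from Propositions 4.1 and 5.2. The lower bounds in Theorem 2.2 follow from Proposition 4.2, and from Theorem 2.1(b) together with $\tau\ge\ell$. By Lemma A.1(c), the ellipse (2.2) has $\tau\le10\ell$. Propositions 5.2 and 5.3 then give the upper bounds. ∎

## 6. Examples

**Example 6.1 (Silver nanowires).** The table compares (2.2) with the aspect ratios used for the best designs in [9, Example 5.3]. The permittivities are those tabulated in [9].

| Frequency | $\varepsilon$ | $r$ from (2.2) | $r$ used in [9] | $\tau$ for the latter |
|---|---|---|---|---|
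| 400 THz | $-26.94+0.32i$ | 12.68 | 12.5 | 0.02 |
| 500 THz | $-16.05+0.44i$ | 7.21 | 7.14 | 0.04 |
| 600 THz | $-9.78+0.31i$ | 4.01 | 3.85 | 0.05 |
| 700 THz | $-5.94+0.20i$ | 1.90 | 1.92 | 0.04 |

At the plasmonic resonance $r=-\operatorname{Re}\varepsilon$, one eigenvalue of $M$ dominates and $\tau\approx1$. The empirical detuning in [9] thus moves the tensor almost exactly to the trace-free point. For a circular cross-section this point is $\varepsilon=-5$, whereas the resonance is at $\varepsilon=-1$. ◊

**Example 6.2 (Dielectric nanowires).** For real $\varepsilon>0$ the tensor $M$ is positive definite, so $\tau\ge1$. By Theorem 2.1(a), all thin dielectric wires satisfy $J_2\le1-c$ with one absolute constant $c>0$, whatever their permittivity, cross-section and length. This is consistent with the moderate values obtained in [1]. ◊

**Example 6.3 (Scattering strength).** For wires in $B_R$, Proposition 4.1 implies
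$$\kappa\le C_R\exp\big(-c_R(1-J_2)^{-1/4}\big).$$
A nearly maximally chiral wire of bounded size must therefore scatter very weakly for its length. This agrees with the observation in [9] that the chirality peaks near a local minimum of the total interaction cross-section. ◊

## Conclusions

A thin wire can approach maximal em-chirality exactly when its polarization tensor is trace free. For a metal with $\operatorname{Re}\varepsilon\le-5$, the ellipse (2.2) is optimal among all cross-sections up to a constant factor in the deficit of $J_2$. That deficit is linear in the loss if the size is unrestricted. For a building block of fixed size it decreases only logarithmically with the loss.

We have not optimized the constants, so the theorems give scaling laws rather than a numerical ceiling for silver. The wires of Lemma 5.1 are long and strongly curved, and are not proposed for fabrication. The exact exponent in Theorem 2.2(c) remains open.

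## Appendix A. Estimates for the polarization tensor

**Lemma A.1.** *Let $\operatorname{Im}\varepsilon>0$.*

*(a) Every cross-section has $\tau\ge\ell$.*

*(b) If $\tau\le1/2$, then $\alpha=(\varepsilon-1)M/|(\varepsilon-1)M|$ satisfies $\operatorname{Im}\alpha\ge\frac{\ell}{100}(I-\xi\xi^\top)$ for some real unit vector $\xi$.*

*(c) If $\operatorname{Re}\varepsilon\le-5$, then (2.2) has a solution $r\ge1$, and the corresponding ellipse has $\tau\le10\ell$.*

*Proof.* Testing the equation for $u_\xi$ with $\overline{w_\xi}$ gives
$$(\varepsilon-1)\int_{B'}\xi\cdot\nabla u_\xi=(\varepsilon-1)\int_{B'}|\nabla u_\xi|^2+\int_{\mathbb R^2}|\nabla w_\xi|^2 .$$
We take imaginary parts, apply Jensen's inequality, and include the tangential block. This yields
$$\xi\cdot\operatorname{Im}\big((\varepsilon-1)M\big)\xi\ge\operatorname{Im}\varepsilon\,|M\xi|^2,\qquad\xi\in\mathbb R^3.\tag{A.1}$$

(a) Summing (A.1) over an orthonormal basis gives $|\operatorname{tr}M|\ge\ell|M|^2$. Now use $|M|\ge1$.

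(b) Diagonalize the real quadratic form $|M\xi|^2$ in an orthonormal basis with $|M\xi_1|\ge|M\xi_2|\ge|M\xi_3|$. By symmetry, every entry of $M$ in this basis other than $M_{11}$ is bounded by $|M\xi_2|$. Hence
$$|M|\le|M_{11}|+3|M\xi_2|\le|\operatorname{tr}M|+5|M\xi_2|.$$
Thus $|M\xi_2|\ge|M|/10$. The claim follows from (A.1) and $|M|\ge1$, with $\xi=\xi_3$.

(c) With $w=r+1/r$, formula (2.1) gives
$$\operatorname{tr}M=\frac{\varepsilon^2+2\varepsilon+3+w(2\varepsilon+1)}{\varepsilon^2+w\varepsilon+1}.$$
Put $x=-\operatorname{Re}\varepsilon\ge5$. The right side of (2.2) is $(x^2-2x+3)/(2x-1)$, which lies in $[2,x/2]$. So there is a solution $1\le r\le x/2$, and for this $r$ the trace vanishes at the real permittivity $-x$.

Both transverse eigenvalues have the form $(1+y)/(y+\varepsilon)$ with $y\in\{r,1/r\}$. Replacing $-x$ by $\varepsilon$ changes each of them by
$$\frac{(1+y)\operatorname{Im}\varepsilon}{(x-y)\,|y+\varepsilon|}\le\frac{4\operatorname{Im}\varepsilon}{|\varepsilon|}\le5\ell$$
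in modulus. Hence $\tau\le|\operatorname{tr}M|\le10\ell$. ∎

## Appendix B. A Fourier estimate on thin shells

For a positive measure $\nu$ let $c_2(\nu)=\sup_{x,r}r^{-2}\nu(B_r(x))$. We use [7, Theorem 1.7] in the form recorded in [6, Section 1]. For $0<\beta<4/3$, every positive measure $\nu$ supported in the unit ball of $\mathbb R^3$ satisfies
$$\int_{S^2}|\widehat\nu(r\theta)|^2ds(\theta)\lesssim_\beta c_2(\nu)\,\nu(\mathbb R^3)\,r^{-\beta},\qquad r>1.\tag{B.1}$$
For $0<r\le1$ the same estimate is trivial.

**Lemma B.1.** *Let $\mu$ be a finite positive measure with compact support, and let $|F|\le\mu$. For $0<\gamma<1/3$ and $0<\delta<1/2$,*
$$\int_{1-\delta\le|q|\le1}|\widehat F|^2dq\lesssim_\gamma\delta^\gamma E(\mu).$$

*Proof.* Each entry of $F$ is a combination of four positive measures bounded by $\mu$, and $E$ is monotone. We may thus assume $F=\mu$.

Put $L=1/\delta$, and split $\mu=\sum_j\mu_j$ along a grid of cubes of side $L$. Let $\nu_j=\mu_j*\phi$, where $\phi$ is a fixed smooth even probability density supported in $B_{1/2}$. Then $\widehat\phi\ge\cos\frac12$ on $B_1$.

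Choose an even Schwartz function $\psi\ge0$ on $\mathbb R$ with $\psi\ge1$ on $[-1,1]$ and compactly supported Fourier transform. The weight
$$\omega(q)=\psi\big(L(|q|-1)\big)+\psi\big(L(|q|+1)\big)$$
is a superposition of the functions $\cos(t|q|)$ with $|t|\lesssim L$. By finite propagation speed for the wave equation, $\widehat\omega$ is supported in a ball of radius $O(L)$. Each cube therefore interacts with boundedly many others, and
$$\int_{1-\delta\le|q|\le1}|\widehat\mu|^2dq\lesssim\int\Big|\sum_j\widehat\nu_j\Big|^2\omega\,dq\lesssim\sum_j\int|\widehat\nu_j|^2\omega\,dq.\tag{B.2}$$
Rescaling (B.1) and integrating in the radius shows that every positive $\nu$ supported in a ball of radius $2L$ satisfies
$$\int|\widehat\nu|^2\omega\,dq\lesssim_\beta L^{1-\beta}c_2(\nu)\,\nu(\mathbb R^3).\tag{B.3}$$

On the support of $\nu_j$, the potential $U=|x|^{-2}*\nu_j$ satisfies
$$L^{-2}\nu_j(\mathbb R^3)\lesssim U\lesssim\nu_j(\mathbb R^3).$$
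So $\nu_j$ is the sum of $O(\log L)$ restrictions $\nu$ to level sets $\{A\le U<2A\}$. If $B_r(x)$ meets such a set at a point $y$, then
$$\nu(B_r(x))\le\nu_j(B_{2r}(y))\le4r^2U(y)\le8Ar^2 .$$
Hence $c_2(\nu)\nu(\mathbb R^3)\le8\int U\,d\nu$. By (B.3) and the Cauchy–Schwarz inequality,
$$\int|\widehat\nu_j|^2\omega\,dq\lesssim_\beta L^{1-\beta}\log L\int U\,d\nu_j\lesssim L^{1-\beta}\log L\;E(\mu_j).$$
Insert this in (B.2), use $\sum_jE(\mu_j)\le E(\mu)$, and choose $1+\gamma<\beta<4/3$. ∎
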